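# Sharp coupling times for the conditional backward sampling particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled conditional backward sampling particle filter (CCBPF) of Lee, Singh and Vihola (2020) has coupling time $\tau=O(T)$ under strong mixing, where $T$ is the time horizon and the number of particles $N$ exceeds a fixed threshold. We show that the order of $\tau$ depends on a step which the algorithm leaves open: the joint move of two particles with different parents. If this move is a maximal coupling, then $\mathbb P(\tau>n)\le T(c/N)^n$, at an expected cost of $O(NT)$ per iteration. On a continuous state space, no coupling can improve this bound except in the value of $c$. The best earlier bound, due to Karjalainen, Lee, Singh and Vihola (2023), has $\log^2N/\sqrt N$ in place of $1/N$ and uses a coupling of cost $O(N^2T)$. Our argument also proves their conjecture on the independent maximal coupling. For an arbitrary joint move, we show that the coupling time is $O(1+T/N^{1/3})$, and that independent moves can attain this order.

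## 1. Introduction

The conditional particle filter of Andrieu, Doucet and Holenstein (2010) is a Markov transition which leaves the smoothing distribution of a hidden Markov model invariant. With the backward sampling step of Whiteley (2010), it becomes the conditional backward sampling particle filter (CBPF). Chopin and Singh (2015) coupled two conditional particle filters through their resampling indices. Jacob, Lindsten and Schön (2020) combined this coupling with the method of Glynn and Rhee (2014) to remove the bias of smoothing estimates. The running time of such an estimator is governed by the coupling time $\tau$, so it is important to have couplings which are cheap to simulate and meet quickly.

Lee, Singh and Vihola (2020) extended the index coupling to the CBPF. Their algorithm, the CCBPF, costs $O(NT)$ per iteration. Their main result (Theorem 6 there) is that under strong mixing, for every $\rho>0$, one has $\mathbb P(\tau\ge\rho T)\to0$ as $T\to\infty$, provided that $N\ge N_0(\rho)$. The proof needs $N_0$ to be exponential in $1/\rho$, and their simulations suggested that linear growth in $T$ is the true behaviour.

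Karjalainen, Lee, Singh and Vihola (2023) replaced the index coupling by a maximal coupling of the two entire particle populations, which costs $O(N^2T)$ per iteration. For potentials that depend on the current state only, and $N$ large enough, they proved that
$$\mathbb P(\tau>n)\le T\big(c\log^2N/\sqrt N\big)^n .$$
To our knowledge, this is the best published bound on the coupling time. They left open the correct dependence on $N$. They also conjectured a logarithmic coupling time when each pair of particles is maximally coupled separately, as in the coupled particle filter of Jasra and Yu (2020). For couplings of cost $O(NT)$, the bound remained $O(T)$.

Our main result (Theorem 2) is that the original CCBPF satisfies $\mathbb P(\tau>n)\le T(c/N)^n$ whenever two particles with different parents move to the same point with probability bounded away from zero. A maximal coupling of the two transition densities has this property and keeps the cost at $O(NT)$. The potentials may depend on two consecutive states. The same method proves the conjecture of Karjalainen et al. (Theorem 3). The bound is optimal jointly in $n$, $N$ and $T$, up to the value of $c$, and moves which never merge particles cannot couple in sublinear time (Proposition 4).

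We also find the sharp form of the theorem of Lee et al. when nothing is assumed about the joint move. The coupling time is then $O(1+T/N^{1/3})$ (Theorem 6), and this order is attained (Theorem 7). The worst-case threshold $N_0(\rho)$ is therefore of order $\rho^{-3}$ as $\rho\to0$.

## 2. Notation and preliminaries

The state space $\mathsf X$ is Polish, with a $\sigma$-finite Borel measure $\mathrm dx$. We write $a{:}b$ for $a,\dots,b$, and $\wedge$, $\vee$ for minimum and maximum. For a measure $\mu$, a kernel $Q$ and a function $f$, the symbols $\mu(f)$, $\mu Q$ and $Qf$ have their usual meanings, and kernels are identified with their densities. The Hamming distance on $\mathsf X^T$ is $H(x,\tilde x)=\sum_{t=1}^T\mathbb I\{x_t\ne\tilde x_t\}$.

The target density is
$$\pi_T(x_{1:T})\propto M_1(x_1)G_1(x_1)\prod_{t=2}^TM_t(x_{t-1},x_t)G_t(x_{t-1},x_t),$$
where $M_1$ is a probability density, the $M_t$ are transition densities and the $G_t$ are potentials. We put $M_1(x,y)=M_1(y)$ and $G_1(x,y)=G_1(y)$, and define $Q_t(x,y)=M_t(x,y)G_t(x,y)$. Multiplying a potential by a constant changes neither $\pi_T$ nor the algorithms below.

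**Assumption 1.** (Strong mixing) There is $\epsilon\in(0,1)$ such that for all $t\in\{1{:}T\}$ and $x,x',y\in\mathsf X$,
$$\epsilon\le G_t(x,y)\le1\qquad\text{and}\qquad Q_t(x,y)\ge\epsilon\,Q_t(x',y)>0 .$$

After rescaling the potentials, this holds whenever the $M_t$ and $G_t$ are uniformly bounded above and away from zero, which is the setting of Lee et al. (2020) and Karjalainen et al. (2023). It implies that
$$M_t(x,y)\ge\epsilon^2M_t(x',y).\tag{1}$$

For positive vectors $v,\tilde v\in\mathbb R^N$, let $w,\tilde w$ be the corresponding probability vectors. We write $(I,\tilde I)\sim\mathrm{CRes}(v,\tilde v)$ for the standard maximal coupling of $w$ and $\tilde w$, so that
$$\mathbb P(I=\tilde I=j)=w^{(j)}\wedge\tilde w^{(j)} .$$

## 3. Coupled conditional backward sampling particle filters

For $t\ge2$ and $x\ne\tilde x$, let $\mathbf M_t(x,\tilde x;\cdot)$ be a coupling of $M_t(x,\cdot)$ and $M_t(\tilde x,\cdot)$, measurable in $(x,\tilde x)$. Algorithm 1 is the CCBPF of Lee et al. (2020, Algorithm 2), with $\mathbf M_t$ standing for the unspecified joint move in their line 7.

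**Algorithm 1.** $\mathrm{CCBPF}(x^*,\tilde x^*,N)$.

1. Fix any $x_0\in\mathsf X$. Set $X_0^{(i)}=\tilde X_0^{(i)}=x_0$ and $\omega_0^{(i)}=\tilde\omega_0^{(i)}=1$ for $i\in\{1{:}N\}$.
2. For $t=1{:}T$:
   - (a) Set $(X_t^{(1)},\tilde X_t^{(1)})=(x_t^*,\tilde x_t^*)$ and $I_t^{(1)}=\tilde I_t^{(1)}=1$.
   - (b) Independently for $i\in\{2{:}N\}$, draw $(I_t^{(i)},\tilde I_t^{(i)})\sim\mathrm{CRes}(\omega_{t-1},\tilde\omega_{t-1})$, and let $x=X_{t-1}^{(I_t^{(i)})}$ and $\tilde x=\tilde X_{t-1}^{(\tilde I_t^{(i)})}$. If $x=\tilde x$, draw $X_t^{(i)}=\tilde X_t^{(i)}\sim M_t(x,\cdot)$. Otherwise draw $(X_t^{(i)},\tilde X_t^{(i)})\sim\mathbf M_t(x,\tilde x;\cdot)$.
   - (c) For $i\in\{1{:}N\}$, set $\omega_t^{(i)}=G_t(X_{t-1}^{(I_t^{(i)})},X_t^{(i)})$, and define $\tilde\omega_t^{(i)}$ likewise.
3. Draw $(J_T,\tilde J_T)\sim\mathrm{CRes}(\omega_T,\tilde\omega_T)$.
4. For $t=T-1,\dots,1$, set $b_t^{(i)}=\omega_t^{(i)}Q_{t+1}(X_t^{(i)},X_{t+1}^{(J_{t+1})})$, define $\tilde b_t^{(i)}$ likewise, and draw $(J_t,\tilde J_t)\sim\mathrm{CRes}(b_t,\tilde b_t)$.
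5. Output the trajectories $(X_t^{(J_t)})_{t=1:T}$ and $(\tilde X_t^{(\tilde J_t)})_{t=1:T}$.

Each output is marginally a CBPF update of its input, and equal inputs give equal outputs. Given $S_0,\tilde S_0\in\mathsf X^T$, let
$$(S_n,\tilde S_n)=\mathrm{CCBPF}(S_{n-1},\tilde S_{n-1},N),\qquad\tau=\inf\{n\ge1:S_n=\tilde S_n\}.$$

### 3.1. Convergence with merging moves

We say that the moves are *$p$-merging*, for $p\in[0,1]$, if $\mathbf M_t(x,\tilde x;\cdot)$ gives mass at least $p$ to the diagonal for all $t\ge2$ and $x\ne\tilde x$.

By (1), maximal couplings are $\epsilon^2$-merging. They can be simulated by the usual rejection method (Thorisson, 2000). Draw $X\sim M_t(x,\cdot)$ and set $\tilde X=X$ with probability $1\wedge[M_t(\tilde x,X)/M_t(x,X)]$. Otherwise, draw proposals $\tilde X\sim M_t(\tilde x,\cdot)$ until one is accepted, with acceptance probability $0\vee[1-M_t(x,\tilde X)/M_t(\tilde x,\tilde X)]$. This takes at most two draws on average, requires no knowledge of $\epsilon$, and uses only densities which backward sampling needs anyway. An iteration of Algorithm 1 then has expected cost $O(NT)$.

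**Theorem 2.** *Suppose that Assumption 1 holds and the moves are $p$-merging with $p>0$. There exists $c=c(\epsilon,p)<\infty$ such that for all $T,n\ge1$, all $N\ge c$ and all $S_0,\tilde S_0\in\mathsf X^T$,*
$$\mathbb E[H(S_n,\tilde S_n)]\le(c/N)^nH(S_0,\tilde S_0).$$
*In particular,*
$$\mathbb P(\tau>n)\le T(c/N)^n.\tag{2}$$

When $G_t(x,y)=G_t(y)$, the weights can be computed without ancestor indices. The *independent maximal coupling* of Karjalainen et al. (2023, Section 4.2) then replaces step 2(b) as follows: the pairs $(X_t^{(i)},\tilde X_t^{(i)})$, $i\in\{2{:}N\}$, are drawn independently from a maximal coupling of the mixtures proportional to $\sum_j\omega_{t-1}^{(j)}M_t(X_{t-1}^{(j)},\cdot)$ and $\sum_j\tilde\omega_{t-1}^{(j)}M_t(\tilde X_{t-1}^{(j)},\cdot)$. The next result contains the $O(\log T)$ bound conjectured there.

**Theorem 3.** *Suppose that Assumption 1 holds and $G_t(x,y)=G_t(y)$ for all $t$. Then the conclusions of Theorem 2 hold for the independent maximal coupling, with $c=c(\epsilon)$.*

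Both theorems are proved in Section 5. The following lower bounds are proved in Appendix A. Part (i) extends the example in Karjalainen et al. (2023, Proposition 3).

**Proposition 4.** *Suppose that Assumption 1 holds, that $\mathrm dx$ has no atoms, and that $H(S_0,\tilde S_0)=T$.*

*(i) Every coupling of the two CBPF chains started from $S_0$ and $\tilde S_0$ satisfies*
$$\mathbb P(S_n\ne\tilde S_n)\ge\tfrac12\big[1\wedge T(\epsilon^2/N)^n\big].$$

*(ii) If $\mathbf M_t(x,\tilde x;\cdot)$ gives no mass to the diagonal for any $t\ge2$ and $x\ne\tilde x$, then Algorithm 1 satisfies*
$$\mathbb P(\tau\le n)\le(N/\epsilon)^{N-1}\,n/T .$$

Part (i) shows that only the constant in (2) can be improved. Part (ii) confirms the linear growth suggested by Lee et al. (2020, Remark 7) for independent moves, and for common random numbers whenever the move is an injective function of the parent.

*Remark 5.* Taking $\tilde S_0\sim\pi_T$ shows that (2) also bounds $\sup_A|\mathbb P(S_n\in A)-\pi_T(A)|$. As with the earlier coupling bounds, (2) is informative only when $N$ exceeds a threshold independent of $T$. The constant given by our proof is too large to serve as a guide for choosing $N$.

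### 3.2. Convergence with arbitrary moves

**Theorem 6.** *Suppose that Assumption 1 holds. There exists $c=c(\epsilon)<\infty$ such that for any choice of the couplings $\mathbf M_t$, all $T,n\ge1$, all $N\ge c$, all $S_0,\tilde S_0$ and all $\theta\in(0,1]$,*
$$\mathbb P(\tau>n)\le e^{\theta T-n}\Big(\frac c{N\theta^3}\Big)^n .$$
*In particular, $\mathbb P(\tau>n)\le\exp\{(c/N)^{1/3}T-n\}$. Hence $\mathbb E[\tau]\le3+(c/N)^{1/3}T$, and, with $\epsilon$ fixed, $\mathbb P(\tau\ge\rho T)\to0$ as $T\to\infty$ whenever $N>c(1\vee\rho^{-3})$.*

The proof is in Section 5. The exponent $1/3$ cannot be improved, even when the states are independent under $\pi_T$.

**Theorem 7.** *Let $\mathsf X=[0,1]$ with Lebesgue measure, $M_t\equiv1$ and $G_t(x,y)=\frac12+\frac12\mathbb I\{y>\frac12\}$, and let $\mathbf M_t$ be the independent coupling. There is an absolute constant $c'>0$ such that for all $N\ge2$, all $T\ge1$ and all initial trajectories with $H(S_0,\tilde S_0)=T$,*
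$$\mathbb P\big(\tau\ge c'\,T/N^{1/3}\big)\ge19/20 .$$

The proof is in Appendix B.

## 4. Unbiased estimators

Let $\tilde S_0$ have any distribution, and let $S_0$ have the distribution obtained from it by one CBPF update. For a bounded measurable $\phi:\mathsf X^T\to\mathbb R$ and a burn-in $b\ge1$, the estimator of Glynn and Rhee (2014) is
$$Z=\phi(S_b)+\sum_{n=b+1}^{\tau}\big[\phi(S_n)-\phi(\tilde S_n)\big].$$
It requires $\tau\vee b$ iterations of Algorithm 1.

**Corollary 8.** *In the setting of Theorem 2, let $N\ge2c$. Then $\mathbb E[Z]=\pi_T(\phi)$, and*

*(i) $\mathbb E[\tau\vee b]\le2+\big(b\vee\lceil\log T/\log(N/c)\rceil\big)$;*

*(ii) $|\mathrm{var}(Z)-\mathrm{var}_{\pi_T}(\phi)|\le64\,T\,(c/N)^{(b+1)/2}\,\|\phi-\pi_T(\phi)\|_\infty^2$.*

*Proof.* Summing (2) over $n\ge b\vee\lceil\log T/\log(N/c)\rceil$ gives (i). Lee et al. (2020, Theorem 27 and Lemmas 29 and 31) show the following. If $\mathbb P(\tau>n)\le B\lambda^n$ for all $n$ and all initial pairs, with $B\ge1$ and $\lambda\in(0,1)$, then $Z$ is unbiased and the left side of (ii) is at most $16B(1-\lambda)^{-2}\lambda^{(b+1)/2}\|\phi-\pi_T(\phi)\|_\infty^2$. Take $B=T$ and $\lambda=c/N$. ∎

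With maximally coupled moves, an unbiased estimator with nearly the variance of an exact draw from $\pi_T$ therefore has expected cost $O(NT(1+\log T/\log N))$.

## 5. Coupling time of the CCBPF

We consider one call of Algorithm 1, with inputs $(x^*,\tilde x^*)$ and outputs $(X',\tilde X')$, under Assumption 1. Unless stated otherwise, $C$ denotes a finite constant that depends only on $\epsilon$ and may change from line to line, and "$N$ large" means that $N$ exceeds such a constant.

Let $\mathcal F_t$ be generated by the forward pass up to time $t$. Define
$$U_t=\big\{i:(X_t^{(i)},\omega_t^{(i)})\ne(\tilde X_t^{(i)},\tilde\omega_t^{(i)})\big\},\qquad K_t=|U_t|,\qquad\chi_t=\mathbb I\{1\in U_t\}.$$
The indicators $\chi_t$ are determined by the inputs, and $\sum_t\chi_t\le2H(x^*,\tilde x^*)$. Define also
$$W_t=\sum_{i=1}^N\omega_t^{(i)},\qquad\mu_t=\frac1{W_t}\sum_{i=1}^N\omega_t^{(i)}\delta_{X_t^{(i)}},\qquad\Delta_t=\frac{|W_t-\tilde W_t|}{W_t\vee\tilde W_t}.$$
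A tilde always denotes the same quantity for the second system.

The idea of contracting the Hamming distance is taken from Karjalainen et al. (2023). Our work lies in controlling $K_t$. Uncoupled pairs arise in two ways. They may descend from uncoupled pairs, and this reproduction is nearly critical in general and subcritical if $p>0$ (Lemma 12). They may also be created because the total weights differ. Cancellation keeps this second contribution of order $\sqrt{K_t}$ rather than $K_t$ (Lemma 11).

### 5.1. The backward pass

The first lemma is a variant of Lee et al. (2020, Lemma 13).

**Lemma 9.** *Let $(I,\tilde I)\sim\mathrm{CRes}(v,\tilde v)$, where in each vector the smallest entry is at least $\delta$ times the largest. Then $\mathbb P(I=\tilde I=j)\ge\delta/N$ for all $j$. If also $v^{(j)}=\tilde v^{(j)}$ for all $j\notin U$, then*
$$1-\mathbb P(I=\tilde I\notin U)=\Big(\sum_{j\in U}w^{(j)}\Big)\vee\Big(\sum_{j\in U}\tilde w^{(j)}\Big)\le\frac{|U|}{\delta N}.$$

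*Proof.* All normalised weights lie in $[\delta/N,1/(\delta N)]$. Outside $U$ the vectors $w$ and $\tilde w$ are proportional, so the sum of their minima is the minimum of their sums. ∎

A pair with $I_{t+1}^{(i)}=\tilde I_{t+1}^{(i)}\notin U_t$ does not belong to $U_{t+1}$. Hence
$$\mathbb P(i\in U_{t+1}\mid\mathcal F_t)\le K_t/(\epsilon N),\qquad i\ge2.\tag{3}$$
In particular, $K_t=0$ and $\chi_{t+1}=0$ imply $K_{t+1}=0$.

**Lemma 10.** *For $t\in\{1{:}T\}$,*
$$\mathbb P(X'_t\ne\tilde X'_t)\le\frac1{\epsilon^2N}\sum_{u=t}^T(1-\epsilon^2)^{u-t}\,\mathbb E[K_u].$$

*Proof.* Condition on $\mathcal F_T$ and on the indices chosen at times after $t$, and apply Lemma 9 with $\delta=\epsilon^2$. If $t=T$ or $X'_{t+1}=\tilde X'_{t+1}$, the two weight vectors agree outside $U_t$, so $X'_t\ne\tilde X'_t$ has probability at most $K_t/(\epsilon^2N)$. In every case this probability is at most $1-\epsilon^2(N-K_t)/N$. Thus
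$$\mathbb P(X'_t\ne\tilde X'_t)\le(1-\epsilon^2)\,\mathbb P(X'_{t+1}\ne\tilde X'_{t+1})+\mathbb E[K_t]/(\epsilon^2N),$$
with the first term absent for $t=T$. Iterating gives the claim. ∎

### 5.2. The forward pass

The states and weights of the two systems form a Markov chain in $t$. Fix $r\in\{0{:}T-1\}$ and a configuration at time $r$, and let $\mathbb E_r$ denote expectation for the chain started there. For $t\ge r$, put
$$k_t=\mathbb E_r[K_t],\qquad k_t^*=\max_{r<u\le t}k_u,\qquad d_t=\sup_{0\le f\le1}\mathbb E_r|\mu_t(f)-\tilde\mu_t(f)|,$$
with $k_r^*=0$. The supremum is over non-random measurable functions and is outside the expectation.

For a fixed terminal time $t$ and $s\le t$, write $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity, and put $h_s=Q_{s,t}1/\|Q_{s,t}1\|_\infty$. Assumption 1 gives $\epsilon\le h_s\le1$. Moreover, $h_t=1$, and $Q_sh_s$ is a constant multiple of $h_{s-1}$.

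The next proof applies the telescoping argument of Del Moral and Guionnet (2001) to the difference of the two systems. Differences of local errors also underlie the asymptotic variances of Jasra and Yu (2020). Here we need a bound for finite $N$.

**Lemma 11.** *Let $\lambda=1-\epsilon/2$. For $N$ large and $r\le t\le T$,*
$$N\big(d_t+\mathbb E_r[\Delta_t]\big)\le C\lambda^{t-r}K_r+C\sqrt{k_t^*}.$$

*Proof.* Fix $t$ and $f:\mathsf X\to[0,1]$. We have $Q_{s,t}f/Q_{s,t}1=R_{s+1}\cdots R_tf$, where
$$R_u(x,y)=Q_u(x,y)h_u(y)/Q_uh_u(x)$$
is a Markov transition density. If $Q_uh_u(x)\le Q_uh_u(x')$, then $R_u(x,\cdot)\ge\epsilon R_u(x',\cdot)$. Each $R_u$ therefore contracts oscillations by the factor $1-\epsilon$, and
$$Q_{s,t}f/Q_{s,t}1=a_s+(1-\epsilon)^{t-s}\varphi_s$$
for a constant $a_s$ and a non-random function $\varphi_s:\mathsf X\to[0,1]$.

Put $g_s=(h_s\varphi_s,h_s)$ and $\psi(y_1,y_2)=y_1/y_2$. For a non-zero finite measure $\mu$, let
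$$F_s(\mu)=\frac{\mu(Q_{s,t}f)}{\mu(Q_{s,t}1)}=a_s+(1-\epsilon)^{t-s}\psi\big(\mu(g_s)\big).$$
Then $F_t(\mu_t)=\mu_t(f)$ and $F_{s-1}(\mu)=F_s(\mu Q_s)$. Define the vectors
$$Y_s^{(i)}=\omega_s^{(i)}g_s(X_s^{(i)}),\qquad v_s=\frac1N\sum_{i=1}^NY_s^{(i)},\qquad m_s=\mu_{s-1}(Q_sg_s),\qquad e_s=v_s-m_s .$$
Since $\psi$ is invariant under scaling, telescoping gives
$$\mu_t(f)=a_r+(1-\epsilon)^{t-r}\psi(v_r)+\sum_{s=r+1}^t(1-\epsilon)^{t-s}\big[\psi(v_s)-\psi(m_s)\big].\tag{4}$$
The same identity holds for the second system.

The vectors $v_s,m_s,\tilde v_s,\tilde m_s$ lie in the rectangle $[0,1]\times[\epsilon^2,1]$, on which $\nabla\psi$ is bounded and Lipschitz. Thus $|\psi(v_r)-\psi(\tilde v_r)|\le CK_r/N$. Writing $\psi(v_s)-\psi(m_s)=\int_0^1\nabla\psi(m_s+\alpha e_s)\cdot e_s\,\mathrm d\alpha$ and using $|e_s|\le2$, we also get
$$\big|\psi(v_s)-\psi(m_s)-\psi(\tilde v_s)+\psi(\tilde m_s)\big|\le C|e_s-\tilde e_s|+C|e_s|\,|m_s-\tilde m_s|.\tag{5}$$

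Both coordinates of $Q_sg_s$ take values in $[0,1]$, so $\mathbb E_r|m_s-\tilde m_s|\le2d_{s-1}$. Given $\mathcal F_{s-1}$, the pairs $(Y_s^{(i)},\tilde Y_s^{(i)})$, $i\ge2$, are independent and bounded, with mean $(m_s,\tilde m_s)$. Hence $\mathbb E[|e_s|\mid\mathcal F_{s-1}]\le C/\sqrt N$, and the last term of (5) has expectation at most $Cd_{s-1}/\sqrt N$. Next,
$$N(e_s-\tilde e_s)=(Y_s^{(1)}-\tilde Y_s^{(1)})-(m_s-\tilde m_s)+\sum_{i=2}^N\big[Y_s^{(i)}-\tilde Y_s^{(i)}-(m_s-\tilde m_s)\big].$$
We have $|Y_s^{(i)}-\tilde Y_s^{(i)}|^2\le2\,\mathbb I\{i\in U_s\}$. The sum therefore has second moment at most $2k_s$, and the first term has norm at most $\sqrt2\chi_s\le\sqrt{2k_s}$. It follows that
$$\mathbb E_r|e_s-\tilde e_s|\le C(\sqrt{k_s}+d_{s-1})/N.\tag{6}$$

Subtracting the two versions of (4) and taking the supremum over $f$, we obtain for every $t\ge r$
$$d_t\le D_t:=\frac CN(1-\epsilon)^{t-r}K_r+C\sum_{s=r+1}^t(1-\epsilon)^{t-s}\Big(\frac{\sqrt{k_s}}N+\frac{d_{s-1}}{\sqrt N}\Big).$$
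Consequently $D_t\le(1-\epsilon+C/\sqrt N)D_{t-1}+C\sqrt{k_t}/N$ for $t>r$. For $N$ large the coefficient is at most $\lambda$, and iteration proves the bound on $d_t$.

Finally, the second coordinate of $v_t$ is $W_t/N\ge\epsilon$, so $\Delta_t\le|v_t-\tilde v_t|/\epsilon$. For $t=r$ this is at most $CK_r/N$. For $t>r$, (6) gives $\mathbb E_r[\Delta_t]\le C(d_{t-1}+\sqrt{k_t}/N)$, and the bound on $d_{t-1}$ completes the proof. ∎

**Lemma 12.** *Suppose that the moves are $p$-merging, where $p=0$ is allowed. There is $C_0=C_0(\epsilon)$ such that, with $\vartheta=(1+C_0/N)(1-p\epsilon^2)$, for $N\ge3$ and $r\le t<T$,*
$$k_{t+1}\le C\vartheta^{t-r}K_r+C\sum_{s=r}^t\vartheta^{t-s}\big(1+N\,\mathbb E_r[\Delta_s]\big).$$

*Proof.* Merged particles may still have different weights, so we follow the part of the weight which is not shared:
$$z_s^{(i)}=\omega_s^{(i)}-(\omega_s^{(i)}\wedge\tilde\omega_s^{(i)})\,\mathbb I\{X_s^{(i)}=\tilde X_s^{(i)}\},\qquad\nu_s=\frac1{W_s}\sum_{i=1}^Nz_s^{(i)}\delta_{X_s^{(i)}},\qquad A_s=\frac{\nu_s(h_s)}{\mu_s(h_s)}.$$
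Since $z_s^{(i)}=0$ for $i\notin U_s$, we have $A_r\le K_r/(\epsilon^2N)$.

Call a pair $i\ge2$ *safe* at time $s+1$ if $I_{s+1}^{(i)}=\tilde I_{s+1}^{(i)}=j$ for some $j$ with $X_s^{(j)}=\tilde X_s^{(j)}$. A safe pair does not belong to $U_{s+1}$. Given $\mathcal F_s$, the probability that $i$ is safe and $I_{s+1}^{(i)}=j$ is at least
$$\frac{\omega_s^{(j)}-z_s^{(j)}}{W_s\vee\tilde W_s}\ge(1-\Delta_s)\frac{\omega_s^{(j)}-z_s^{(j)}}{W_s}.$$
Therefore
$$\mathbb P\big(i\text{ is not safe},\ I_{s+1}^{(i)}=j\mid\mathcal F_s\big)\le\big(z_s^{(j)}+\Delta_s\omega_s^{(j)}\big)/W_s.\tag{7}$$
Summing over $j$ at $s=t$, where $h_t=1$, gives
$$k_{t+1}\le1+N\,\mathbb E_r[A_t+\Delta_t].\tag{8}$$

Now let $r<s\le t$ and $i\ge2$. Given $\mathcal F_{s-1}$ and the ancestor indices $(j,\tilde\jmath)$ of pair $i$, the two new states coincide with probability at least $p$. The conditional mean of $z_s^{(i)}h_s(X_s^{(i)})$ is thus at most
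$$Q_sh_s(X_{s-1}^{(j)})-p\epsilon^2\le(1-p\epsilon^2)\,Q_sh_s(X_{s-1}^{(j)}),$$
and it is zero if the pair is safe. Put $y=\mu_{s-1}(Q_sh_s)\ge\epsilon^2$. By (7) and the proportionality of $Q_sh_s$ and $h_{s-1}$,
$$\mathbb E\big[z_s^{(i)}h_s(X_s^{(i)})\mid\mathcal F_{s-1}\big]\le(1-p\epsilon^2)(A_{s-1}+\Delta_{s-1})\,y.\tag{9}$$

Let $\bar Y_i\ge\epsilon^2$ be the average of $\omega_s^{(l)}h_s(X_s^{(l)})$ over $l\notin\{1,i\}$. Given $\mathcal F_{s-1}$, it is independent of pair $i$, and has mean $y$ and variance at most $1/(N-2)$. The identity
$$\frac1{\bar Y_i}=\frac1y-\frac{\bar Y_i-y}{y^2}+\frac{(\bar Y_i-y)^2}{y^2\bar Y_i}$$
shows that $\mathbb E[1/\bar Y_i\mid\mathcal F_{s-1}]\le y^{-1}\big(1+\epsilon^{-4}/(N-2)\big)$. We also have
$$A_s\le\frac1{\epsilon^2N}+\sum_{i=2}^N\frac{z_s^{(i)}h_s(X_s^{(i)})}{(N-2)\bar Y_i}.$$
Together with (9), these bounds yield, for a suitable $C_0$,
$$\mathbb E[A_s\mid\mathcal F_{s-1}]\le\vartheta(A_{s-1}+\Delta_{s-1})+1/(\epsilon^2N).$$
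Iterate from $s=t$ down to $s=r+1$ and substitute in (8). ∎

The next lemma shows that the effect of each disagreement between the inputs dies out. Its Lyapunov function is of the kind used in proofs of Harris' theorem (cf. Hairer and Mattingly, 2011).

**Lemma 13.** *Suppose that there are $C_1<\infty$ and $\lambda_1\in(0,1)$ such that, for every $r$ and every configuration at time $r$,*
$$k_t\le C_1\big(\lambda_1^{t-r}K_r+1+\sqrt{k_T^*}\big),\qquad r<t\le T.\tag{10}$$
*Then there is $C_2=C_2(C_1,\lambda_1,\epsilon)$ such that $\sum_{t=1}^T\mathbb E[K_t]\le C_2H(x^*,\tilde x^*)$ if $N\ge C_2$.*

*Proof.* Constants in this proof may depend on $C_1$ and $\lambda_1$. Taking the maximum over $t$ in (10) and solving the quadratic inequality gives $k_T^*\le C(1+K_r)$. With $r=0$, this shows that $\mathbb E[K_t]\le C$ for all $t$. Substituting the bound on $k_T^*$ in (10) and using $C\sqrt{K_r}\le K_r/4+C^2$, we find constants $\ell\in\mathbb N$ and $B\ge1$ with
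$$\mathbb E[K_{r+\ell}\mid\mathcal F_r]\le K_r/2+B\qquad\text{whenever }r+\ell\le T.$$

Let $N\ge8B/\epsilon$, and put $q=e^{-8B/\epsilon}$ and $V(k)=k+(2B/q)\,\mathbb I\{k>0\}$. We claim that if $\chi_{r+1}=\dots=\chi_{r+\ell}=0$, then
$$\mathbb E[V(K_{r+\ell})\mid\mathcal F_r]\le(1-q/6)\,V(K_r).\tag{11}$$
Zero is absorbing for $K$ on this interval, so (11) holds when $K_r=0$. If $0<K_r\le4B$, then (3) and the conditional independence of the pairs give
$$\mathbb P(K_{r+1}=0\mid\mathcal F_r)\ge\big(1-4B/(\epsilon N)\big)^N\ge q .$$
The left side of (11) is then at most $K_r/2+B+(2B/q)(1-q)\le(1-q/2)V(K_r)$. If $K_r>4B$, it is at most $3K_r/4+2B/q$. The ratio of this quantity to $V(K_r)$ is at most $(3+2/q)/(4+2/q)\le1-q/6$. This proves (11).

Given $t$, let $\sigma$ be the last time in $\{1{:}t\}$ with $\chi_\sigma=1$. If there is none, then $K_t=0$. Otherwise, apply (11) on the $\lfloor(t-\sigma)/\ell\rfloor$ consecutive intervals of length $\ell$ ending at $t$, to get
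$$\mathbb E[K_t]\le C(1-q/6)^{\lfloor(t-\sigma)/\ell\rfloor}.$$
Summing over $t$ gives $\sum_t\mathbb E[K_t]\le C\sum_\sigma\chi_\sigma\le2CH(x^*,\tilde x^*)$. ∎

### 5.3. Proofs of the upper bounds

*Proof of Theorem 2.* Here constants may also depend on $p$. For $N$ large, both $\vartheta$ and $\lambda$ are at most $\lambda_0=1-p\epsilon^2/2$. Lemmas 11 and 12 give
$$k_{t+1}\le C(t-r+1)\lambda_0^{t-r}K_r+C+C\sqrt{k_T^*},$$
which implies (10) with $\lambda_1=\sqrt{\lambda_0}$. By Lemmas 10 and 13,
$$\mathbb E[H(X',\tilde X')]\le\frac1{\epsilon^4N}\sum_{t=1}^T\mathbb E[K_t]\le\frac cN\,H(x^*,\tilde x^*),$$
where we take $c$ to exceed all the thresholds imposed on $N$. Iteration proves the first claim. Since $\{\tau>n\}=\{H(S_n,\tilde S_n)\ge1\}$, Markov's inequality gives (2). ∎

*Proof of Theorem 3.* The backward pass is unchanged, so Lemma 10 holds. The proof of Lemma 11 used only two properties of step 2(b): the pairs are conditionally independent, and $\mathbb E[\omega_s^{(i)}f(X_s^{(i)})\mid\mathcal F_{s-1}]=\mu_{s-1}(Q_sf)$ for $i\ge2$, with the same identity for the second system. Both remain true. Given $\mathcal F_t$, a pair $i\ge2$ now belongs to $U_{t+1}$ with probability
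$$\beta_t=\frac12\int\big|\mu_t(M_{t+1}(\cdot,y))-\tilde\mu_t(M_{t+1}(\cdot,y))\big|\,\mathrm dy .$$
This is the smallest value over all couplings, so (3) holds, and hence so does Lemma 13.

By (1), the function $x\mapsto\epsilon^2M_{t+1}(x,y)/M_{t+1}(x_0,y)$ takes values in $[0,1]$ for each $y$. Fubini's theorem gives $\mathbb E_r[\beta_t]\le\epsilon^{-2}d_t$. Thus $k_{t+1}\le1+\epsilon^{-2}Nd_t$, and Lemma 11 yields (10). We conclude as for Theorem 2. ∎

*Proof of Theorem 6.* Following Lee et al. (2020), let $\kappa$ be the length of the longest common initial segment of $x^*$ and $\tilde x^*$. Suppose that $\kappa<T$. Then $K_t=0$ for $t\le\kappa$. Apply Lemmas 11 and 12 with $r=\kappa$ and $p=0$. If $0<t-\kappa\le N$, the powers of $\vartheta$ are at most $e^{C_0}$, so
$$k_t^*\le C(t-\kappa)\big(1+\sqrt{k_t^*}\big).$$
Hence $\mathbb E[K_t]\le C(t-\kappa)^2$. This also holds for $t-\kappa>N$, because $K_t\le N$.

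Let $\alpha=\theta\epsilon^2/2$ and $\Lambda(x^*,\tilde x^*)=e^{\alpha(T-\kappa)}\mathbb I\{\kappa<T\}$. If the outputs first differ at time $t$, then $\Lambda(X',\tilde X')=e^{\alpha(T-t+1)}$. Since $e^\alpha(1-\epsilon^2)\le e^{-\epsilon^2/2}$, Lemma 10 gives
$$
\begin{aligned}
\mathbb E[\Lambda(X',\tilde X')]&\le\sum_{t=1}^Te^{\alpha(T-t+1)}\,\mathbb P(X'_t\ne\tilde X'_t)\le\frac CN\sum_{u=1}^Te^{\alpha(T-u)}\,\mathbb E[K_u]\\
&\le\frac CN\,e^{\alpha(T-\kappa)}\sum_{j\ge1}j^2e^{-\alpha j}\le\frac C{N\theta^3}\,\Lambda(x^*,\tilde x^*).
\end{aligned}
$$
For equal inputs, both ends of this inequality vanish. For distinct trajectories, $1\le\Lambda\le e^{\theta T}$. Iteration and Markov's inequality give $\mathbb P(\tau>n)\le e^{\theta T}(C/(N\theta^3))^n$. This is the first claim, for any $c\ge eC$ that exceeds the thresholds imposed on $N$. The other claims follow from the choice $\theta=(c/N)^{1/3}$. ∎

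## Appendix A. Lower bounds on continuous state spaces

*Proof of Proposition 4.* (i) Consider the first chain alone. In each iteration, each $J_t$ equals $1$ with probability at least $\epsilon^2/N$, given all variables drawn before it. The indicators of these $nT$ events therefore dominate independent Bernoulli variables with that parameter. So $S_{n,t}=S_{0,t}$ for some $t$ with probability at least
$$1-\big(1-(\epsilon^2/N)^n\big)^T\ge\tfrac12\big[1\wedge T(\epsilon^2/N)^n\big].$$
The state $\tilde S_{n,t}$ is either $\tilde S_{0,t}$ or one of finitely many draws from atomless distributions. Almost surely it differs from $S_{0,t}$ for every $t$, which proves (i).

(ii) Different pairs are conditionally independent and new particles have atomless laws. Hence, almost surely,
$$X_t^{(i)}\ne\tilde X_t^{(j)}\qquad\text{for all }t\ge1\text{ and }i\ne j.\tag{12}$$
Let $R_n$ be the last time at which $S_n$ and $\tilde S_n$ agree, with $R_n=0$ if there is none. Consider iteration $n+1$ and a time $t$ with $R_n<t<T$. By Lemma 9, all ancestor indices at time $t+1$ equal $1$ with conditional probability at least $q=(\epsilon/N)^{N-1}$.

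On this event the two systems have no state in common at time $t+1$. By induction they have none at any later time, so $R_{n+1}\le t$. It follows that $\mathbb P(R_{n+1}>R_n+j)\le(1-q)^j$ for $j\ge0$. Since $R_0=0$, we get $\mathbb E[R_n]\le n/q$, and $\mathbb P(\tau\le n)\le\mathbb P(R_n=T)\le n/(qT)$. ∎

## Appendix B. Lower bound with rate

We work in the model of Theorem 7, which satisfies Assumption 1 with $\epsilon=1/2$. Constants denoted by $C$ are now absolute.

The backward weights $b_t$ are proportional to $\omega_t$, and likewise in the second system. We may therefore draw $(J_t,\tilde J_t)$ as soon as the particles at time $t$ are available. Extend $S_0$ and $\tilde S_0$ to infinite sequences which differ at every time, and run each iteration for all $t\ge1$. The chain with horizon $T$ is the restriction of this process to $\{1{:}T\}$.

Consider one iteration, and put
$$L_t=|U_t\setminus\{1\}|,\qquad u_t=\frac1{W_t}\sum_{i\in U_t}\omega_t^{(i)},\qquad q_t=u_t\vee\tilde u_t\in\Big[\frac{K_t}{2N},\frac{2K_t}N\Big].$$
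By (12), a pair $i\ge2$ almost surely lies outside $U_{t+1}$ if and only if $I_{t+1}^{(i)}=\tilde I_{t+1}^{(i)}\notin U_t$. Similarly, the outputs agree at time $t$ if and only if $J_t=\tilde J_t\notin U_t$. By Lemma 9, given the particles up to time $t$, we have $L_{t+1}\sim\mathrm{Binom}(N-1,q_t)$, and independently the outputs differ at time $t$ with probability $q_t$. We realise the latter event as $\{\xi_t\le q_t\}$, where the $\xi_t$ are fresh independent uniform variables on $[0,1]$.

Let $\mathcal G_t$ be generated by the earlier iterations, all variables of the present iteration with time index less than $t$, and the ancestor indices at time $t$. Then $U_t$ is $\mathcal G_t$-measurable up to null sets. Given $\mathcal G_t$, the weights $\omega_t^{(i)}$, $i\ge2$, and $\tilde\omega_t^{(i)}$, $i\in U_t\setminus\{1\}$, are independent and uniform on $\{\frac12,1\}$.

**Lemma 14.** *Let $Y_t=\sqrt{L_t}$ and $N\ge4$. Then $\mathbb E[(Y_{t+1}-Y_t)^2\mid\mathcal G_t]\le C$. There are also absolute constants $a\in(0,\frac12]$ and $y_0\ge1$ such that, on $\{Y_t\ge y_0\}$,*
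$$\mathbb E[Y_{t+1}-Y_t\mid\mathcal G_t]\ge\begin{cases}2a,&L_t\le N/2,\\-1,&L_t>N/2.\end{cases}$$

*Proof.* All expectations are conditional on $\mathcal G_t$, and we write $l=L_t$. We have
$$(N-1)u_t-l=\frac{N-1}{W_t}\sum_{i=1}^N\omega_t^{(i)}\Big(\mathbb I\{i\in U_t\}-\frac l{N-1}\Big).$$
The prefactor is at most $2$, and the summand with $i=1$ is at most $1$ in absolute value. The brackets with $i\ge2$ sum to zero, and their squares sum to at most $l$. Hence $(N-1)u_t-l$ has second moment at most $C(l+1)$. The same holds with $\tilde u_t$, and therefore with $q_t$, in place of $u_t$. The binomial variance is at most $Nq_t\le2(l+1)$. Thus $\mathbb E[(L_{t+1}-l)^2]\le C(l+1)$. The first claim follows, because $(Y_{t+1}-Y_t)^2\le(L_{t+1}-l)^2/(l\vee1)$.

The weights $\omega_t^{(2:N)}$ are exchangeable and $\omega_t^{(1)}/W_t\le2/N$. Hence $(N-1)\mathbb E[u_t]\ge l(1-2/N)\ge l-2$, and likewise for $\tilde u_t$. If $l\le N/2$, the common total weight $W^\circ$ outside $U_t$ is at least $N/8$, so
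$$|u_t-\tilde u_t|=\frac{W^\circ\,|W_t-\tilde W_t|}{W_t\tilde W_t}\ge\frac{|W_t-\tilde W_t|}{8N}.$$
Now $4(W_t-\tilde W_t)$ is a constant plus a sum of $2l$ independent symmetric signs. By symmetry and Khintchine's inequality, $\mathbb E|W_t-\tilde W_t|\ge\sqrt l/C$. Since $2q_t=u_t+\tilde u_t+|u_t-\tilde u_t|$, there is an absolute $c_0>0$ with
$$\mathbb E[L_{t+1}-l]\ge c_0\sqrt l\;\mathbb I\{l\le N/2\}-2 .$$
For $l\ge1$, the identity $2\sqrt l\,(Y_{t+1}-Y_t)=(L_{t+1}-l)-(Y_{t+1}-Y_t)^2$ then gives
$$\mathbb E[Y_{t+1}-Y_t]\ge\tfrac12c_0\,\mathbb I\{l\le N/2\}-C/\sqrt l .$$
Take $a=(c_0/8)\wedge\frac12$ and $y_0$ large enough. ∎

**Lemma 15.** *For every $\eta>0$ there are $y_1$ and $N_1$ with the following property. If $N\ge N_1$ and $\sigma$ is a $(\mathcal G_t)$-stopping time, then on $\{\sigma<\infty,\ Y_\sigma\ge y_1\}$,*
$$\mathbb P\big(Y_{\sigma+j}\ge aj\text{ for all }0\le j\le\sqrt N/8\;\big|\;\mathcal G_\sigma\big)\ge1-\eta .$$

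*Proof.* Let $(\mathcal M_j)_{j\ge0}$ be the martingale in the Doob decomposition of $Y_{\sigma+j}-Y_\sigma$. The Hájek–Rényi inequality for martingales (Chow, 1960) states that for a positive non-decreasing sequence $(c_j)$, the probability that $|\mathcal M_j|\ge c_j$ for some $j\ge1$ is at most $\sum_jc_j^{-2}\,\mathbb E[(\mathcal M_j-\mathcal M_{j-1})^2]$. By Lemma 14, the event
$$|\mathcal M_j|\le y_1/2+aj\quad\text{for all }j\ge0$$
therefore has conditional probability at least $1-2C/(ay_1)$. Choose $y_1\ge2y_0$ so that this is at least $1-\eta$, and work on this event.

Let $j_0\le\infty$ be the first $j\ge0$ with $L_{\sigma+j}>N/2$. We show by induction that $Y_{\sigma+j}\ge y_0+aj$ for $j\le\sqrt N/8$. The induction hypothesis makes Lemma 14 applicable at all earlier steps. For $j\le j_0$, it gives
$$Y_{\sigma+j}\ge y_1+2aj-(y_1/2+aj)\ge y_0+aj .$$
For $j_0<j\le\sqrt N/8$, it gives
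$$Y_{\sigma+j}\ge\sqrt{N/2}-j-(y_1+2aj)\ge\sqrt{N/2}-\sqrt N/4-y_1 .$$
If $N_1$ is large enough, this is at least $y_0+\sqrt N/8\ge y_0+aj$. ∎

We complete the argument by comparison with oriented percolation, using the following standard result.

**Theorem 16** (Durrett, 1995, Theorem 4.1). *For every $M\in\mathbb N$ there is $\gamma>0$ with the following property. Let each site of $\{(x,n)\in\mathbb Z^2:n\ge0,\ x+n\text{ even}\}$ be open or closed at random. Suppose that for every $k$, any $k$ sites with pairwise $\ell^\infty$-distances greater than $M$ are all closed with probability at most $\gamma^k$. Then, with probability at least $19/20$, there is an infinite path of open sites from $(0,0)$ with steps $(x,n)\to(x\pm1,n+1)$.*

*Proof of Theorem 7.* Take $\gamma$ from Theorem 16 with $M=4$, put $\eta=\gamma/4$, and take $y_1$ from Lemma 15. If the inputs of an iteration differ at time $t$, then $q_t\ge1/(2N)$. By the Poisson limit of the binomial distribution, there is then $q_0>0$ such that
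$$\mathbb P(Y_{t+1}\ge y_1\mid\mathcal G_t)\ge q_0\tag{13}$$
for all sufficiently large $N$. Choose $m\ge1$ with $(1-q_0)^m\le\eta$. By Chebyshev's inequality, choose $A\ge1$ such that a binomial variable with mean at least $a^2A^3/16$ is less than $m$ with probability at most $\eta$. Let $\ell$ be the smallest even integer with $\ell\ge AN^{1/3}$. There is an absolute $N_2\ge N_1$ such that, for $N\ge N_2$, (13) holds, $\ell\ge m$ and $3\ell\le\sqrt N/8$. Assume first that $N\ge N_2$.

Let $B_j=\{(j-1)\ell+1,\dots,j\ell\}$. Call $B_j$ *bad* for a pair of trajectories if they differ at $m$ or more times in $B_j$. For $n,j\ge1$, declare $(n,j)$ closed if $B_j$ is bad for $(S_{n-1},\tilde S_{n-1})$ but at least one of $B_{j+1}$ and $B_{j+2}$ is not bad for $(S_n,\tilde S_n)$. Otherwise declare it open. With the filtration of iteration $n$, we claim that
$$\mathbb P\big((n,j)\text{ is closed}\mid\mathcal G_{(j-1)\ell+1}\big)\le\gamma.\tag{14}$$

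Suppose that $B_j$ is bad for the inputs, and let $\sigma$ be the first $t\ge(j-1)\ell+1$ with $Y_t\ge y_1$. By (13), $\sigma\le j\ell+1$ except with probability at most $\eta$. By Lemma 15, except with further probability at most $\eta$, we have $Y_t\ge a(t-\sigma)$ for $\sigma\le t\le(j+2)\ell$. Then, for all $t$ in the second halves of $B_{j+1}$ and $B_{j+2}$,
$$q_t\ge\frac{L_t}{2N}\ge\bar q:=\frac{a^2\ell^2}{8N}.$$
In each of these two half-blocks, the number of $t$ with $\xi_t\le\bar q$ is binomial with mean $a^2\ell^3/(16N)\ge a^2A^3/16$. Both numbers are at least $m$, except with probability at most $2\eta$. A union bound proves (14).

The state of $(n,j)$ is $\mathcal G_{(j+2)\ell+1}$-measurable. Take $k$ sites such that any two with the same $n$ have values of $j$ differing by at least $3$. By (14) and successive conditioning in lexicographic order, they are all closed with probability at most $\gamma^k$. Map $(n,j)$ to $(2j-3n+1,\,n-1)$, and declare all remaining lattice sites open. Theorem 16 applies. With probability at least $19/20$, there is an infinite open path from $(1,1)$ with steps from $(n,j)$ to $(n+1,j+1)$ or $(n+1,j+2)$.

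The block $B_1$ is bad for $(S_0,\tilde S_0)$. Along such a path we find, for each $n\ge1$, a block $B_j$ with $j\le2n+1\le3n$ which is bad for $(S_n,\tilde S_n)$. The chains with horizon $T$ therefore differ at iteration $n$ whenever $3n\ell\le T$. Hence
$$\tau>\frac T{3\ell}\ge\frac T{3(A+2)N^{1/3}}.$$
This proves the theorem for $N\ge N_2$. For $2\le N<N_2$, Proposition 4(ii) gives $\mathbb P(\tau<c'T/N^{1/3})\le c'(2N_2)^{N_2}$, which is at most $1/20$ if $c'$ is small enough. ∎
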